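\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\begin{document}
\title{A short proof for scheduling two types of jobs with minimum makespan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for scheduling two types of jobs}
\institute{}
\maketitle

\begin{abstract}
We study makespan minimization for A-jobs and B-jobs on $p$ machines, where a
batch of $m$ consecutive jobs of one type costs a setup time plus a multiple of
$m^2$ (or of $m$). Cao and Jin solved this problem in $O(n^2p\log n)$ time,
where $n$ is the larger of the two job counts. Their algorithm rests on an
interval theorem: for a fixed deadline and a fixed number of A-jobs, the feasible
numbers of B-jobs are consecutive. We give short self-contained proofs of both
results. The interval theorem follows from one exchange on one machine, and the
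algorithm turns out not to need it. The proofs cover all nonnegative,
nondecreasing, convex batch costs; time is measured in arithmetic operations and
cost evaluations.
\keywords{Machine scheduling \and Makespan \and Dynamic programming \and
Exchange argument.}
\end{abstract}

\section{Introduction}

We are given $n_a$ A-jobs, $n_b$ B-jobs and $p$ machines. Let
$n=\max(n_a,n_b)\geq 2$. A \emph{schedule} gives each machine a possibly empty
\emph{word} in the letters A and B, which lists its jobs in order. A maximal run
of equal letters is a \emph{batch}. On machine $v$, an A-batch of length
$m\geq 1$ takes $c^A_v(m)$ time units and a B-batch of length $m$ takes
$c^B_v(m)$. The \emph{load} of a word is the total time of its batches. The goal
is to minimize the largest load, called the \emph{makespan}. In the model of Cao
and Jin~\cite{CaoJin},
\[
 c^A_v(m)=t^A_v+k^A_vm^2,\qquad c^B_v(m)=t^B_v+k^B_vm^2,
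\]
with nonnegative parameters. Throughout, we assume only that each cost function
$c$ is nonnegative, nondecreasing and convex, that is,
\begin{equation}\label{eqn:assume}
 c(1)\geq 0,\qquad 0\leq c(2)-c(1)\leq c(3)-c(2)\leq\cdots .
\end{equation}
An arithmetic operation, a comparison or an evaluation of $c$ counts as one step.

Under these assumptions we reprove the two main results of~\cite{CaoJin}. First,
an optimal schedule can be found in $O(n^2p\log n)$ time (Theorem~\ref{thm:alg}).
Second, given a deadline $L$ and a number $a$, the numbers $b$ such that $a$
A-jobs and $b$ B-jobs can be finished by time $L$ form an interval
(Theorem~\ref{thm:dp}).

The idea is to look at words rather than at their optimal costs. Deleting a B can
increase the load only by joining two A-batches. So some B can be deleted for
free unless every B stands alone between two A's, and then the A's outnumber the
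B's. Hence surplus jobs of the more numerous type can always be discarded, on any
number of machines, and the algorithm only has to maximize their number. For the
interval theorem, it remains to understand the words in which every B stands alone
between two A's. Those that meet the deadline have as their job counts the integer
points of a convex set, and this allows an exchange that rules out a gap.

The linear case of~\cite{CaoJin} also satisfies~(\ref{eqn:assume}), so it needs
no separate argument.

\subsection{Related works}

The problem is a variant of makespan minimization on unrelated machines, written
$R||C_{\max}$~\cite{Lawler}. Lenstra et al.~\cite{Lenstra} gave a
$2$-approximation for $R||C_{\max}$ and showed that a ratio below $3/2$ is
impossible unless $P=NP$. With few job types, dynamic programming is exact.
Kouteck\'y and Zink~\cite[Theorem~3]{KZ} describe a program over all vectors of
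job counts, which takes $O(n^4p)$ time per deadline for two types. For two job
durations, Akram et al.~\cite[Appendix~B]{Akram} store only the largest number of
jobs of the second duration. We use this familiar recurrence. Its correctness
needs an argument here, because removing a job may increase a load.

The closest work is that of Cao and Jin~\cite{CaoJin}, whose proof is the only
earlier one known to us. The problem, the two results, and the plan of combining
binary search with dynamic programming are theirs. So are the description of a
machine's optimal load by its numbers of batches, and the convexity of the cost in
the number of batches (their Lemmas~1 and~2). Their Lemma~4 contains one-machine
monotonicity statements that anticipate our deletion argument. They prove
convexity by a four-case computation, analyze two $0/1$ tables for a single
machine, and then carry the interval property and two relations between
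consecutive rows through three inductions on the number of machines. We need
neither these tables nor these inductions, and we obtain convexity by summing one
inequality. Their factor $\log n$ comes from bounding the optimum by $O(n^2)$,
which treats the parameters as bounded integers; we do not need this restriction.

Two further ideas are borrowed. Lemma~\ref{lemma:linear} is a discrete form of the
convexity of perspective functions~\cite[Section~3.2.6]{BV}. Moving one of two
solutions a step towards the other is in the spirit of the exchange axioms for
quasi M-convexity of Murota and Shioura~\cite{MS}. No result from the cited works
is used in our proofs.

Section~\ref{sect:one} proves an interpolation property of a single machine and
tabulates its optimal loads. Section~\ref{sect:many} gives the algorithm and
proves the interval theorem.

\section{The one machine case}\label{sect:one}

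Fix a machine $v$ and a deadline $L\geq 0$, and write $c^A,c^B$ for
$c^A_v,c^B_v$. A word has \emph{count} $(x,y)$ if it contains $x$ A's and $y$ B's.
Let $f_v(x,y)$ be the least load of a word with count $(x,y)$, and let
$S_v=\{(x,y)\mid f_v(x,y)\leq L\}$. A \emph{comb} is a word of the form
\[
 \mathrm{A}^{m_0}\,\mathrm{B}\,\mathrm{A}^{m_1}\,\mathrm{B}\cdots
 \mathrm{B}\,\mathrm{A}^{m_y},\qquad y\geq 0,\quad m_0,\ldots,m_y\geq 1 .
\]
Note that a comb has more A's than B's.

The exchange in Section~\ref{sect:proof} relies on the following property.

\begin{theorem}\label{thm:one}
Suppose that a word with count $(x,y)$ and a comb with count $(x',y')$ both have
load at most $L$, and that $y<y'$. Then for every integer $h\in[y,y']$ there is
$x''\geq\min(x,x')$ with $(x'',h)\in S_v$.
\end{theorem}

We prepare for its proof with two lemmas.

\begin{lemma}\label{lemma:delete}
If a nonempty word is not a comb, then one of its B's can be deleted without
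increasing its load.
\end{lemma}

\begin{proof}
The word contains BB, or begins with B, or ends with B. Delete such a B. This
either shortens a B-batch or removes a B-batch at an end of the word. All other
batches are unchanged. \qed
\end{proof}

\begin{definition}
For integers $1\leq s\leq x$, let $cost^A(x,s)$ be the least total time of $s$
nonempty A-batches containing $x$ jobs in all. For an integer $q\geq 1$ and real
$x,s$, let
\[
 \ell_q(x,s)=s\,c^A(q)+(x-qs)\bigl(c^A(q+1)-c^A(q)\bigr).
\]
Define $cost^B$ in the same way as $cost^A$.
\end{definition}

Each $\ell_q$ is linear in $(x,s)$ and nondecreasing in $x$.

\begin{lemma}\label{lemma:linear}
For integers $1\leq s\leq x$, we have $cost^A(x,s)=\max_{q\geq 1}\ell_q(x,s)$,
and the maximum is attained at $q=\lfloor x/s\rfloor$. The analogous statement
holds for $cost^B$.
\end{lemma}

\begin{proof}
By convexity, for all integers $m,q\geq 1$,
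\[
 c^A(m)\geq c^A(q)+(m-q)\bigl(c^A(q+1)-c^A(q)\bigr),
\]
with equality if $m\in\{q,q+1\}$. Summing over the $s$ batches gives
$cost^A(x,s)\geq\ell_q(x,s)$. For $q=\lfloor x/s\rfloor$, the jobs can be split
into $s$ batches with lengths in $\{q,q+1\}$, which gives equality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
If $x=0$, any prefix of the comb with exactly $h$ B's will do. Otherwise, apply
Lemma~\ref{lemma:delete} to the first word until it becomes a comb. This comb has
load at most $L$ and count $(x,z)$ for some $z\leq y$.

Let $K$ be the convex set of real points $(\xi,\eta)$ satisfying the linear
inequalities
\[
 \xi\geq\eta+1\geq 1,\qquad
 \ell_q(\xi,\eta+1)+\eta\,c^B(1)\leq L\quad\text{for all }q\geq 1 .
\]
By Lemma~\ref{lemma:linear}, the integer points of $K$ are exactly the counts of
the combs of load at most $L$. So $K$ contains the segment from $(x,z)$ to
$(x',y')$. As $z\leq h\leq y'$, this segment has a point $(\xi,h)$, and
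$\xi\geq\min(x,x')$. Rounding $\xi$ down preserves the inequalities, because $h+1$
is an integer and each $\ell_q$ is nondecreasing in $\xi$. Take
$x''=\lfloor\xi\rfloor$. \qed
\end{proof}

\subsection{Computing $f_v$}

\begin{lemma}\label{lemma:table}
All values $f_v(x,y)$ with $0\leq x,y\leq n$ can be computed in $O(n^2\log n)$
time.
\end{lemma}

\begin{proof}
If $x=0$ or $y=0$, there is only one word. Otherwise, batches of the two types can
be arranged alternately exactly when their numbers differ by at most one. Thus
\[
 f_v(x,y)=\min_{d\in\{-1,0,1\}}\ \
 \min_{\substack{1\leq s\leq x\\ 1\leq s+d\leq y}}
 \bigl(cost^A(x,s)+cost^B(y,s+d)\bigr).
\]
By Lemma~\ref{lemma:linear}, both terms can be evaluated in $O(1)$ time, and both
are convex in $s$, being maxima of affine functions. For each $d$, binary search
on the sign of consecutive differences finds the best $s$ in $O(\log n)$ time.
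\qed
\end{proof}

\section{The multiple machines case}\label{sect:many}

Fix $L\geq 0$ and the first $v$ machines. Call $(a,b)$ \emph{feasible} if these
machines have a schedule with exactly $a$ A-jobs, exactly $b$ B-jobs and makespan
at most $L$. Both main results use the following consequence of
Lemma~\ref{lemma:delete}.

\begin{lemma}\label{lemma:surplus}
Let $(a,b)$ be feasible.
\begin{enumerate}
\item If $b\geq 1$ and $(a,b-1)$ is not feasible, then every nonempty word in a
schedule for $(a,b)$ of makespan at most $L$ is a comb, and $a>b$.
\item If $a\leq b'\leq b$, then $(a,b')$ is feasible. If $b\leq a'\leq a$, then
$(a',b)$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A nonempty word that is not a comb would let us delete a B by
Lemma~\ref{lemma:delete}. Some word is nonempty, and every comb has more A's than
B's, so $a>b$.

2. By part~1, the number of B-jobs can be lowered by one as long as it exceeds
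$a$. The second statement follows by exchanging the two types. \qed
\end{proof}

\subsection{Algorithm}

\begin{theorem}\label{thm:alg}
If all batch costs satisfy~(\ref{eqn:assume}), then a schedule of minimum makespan
can be computed in $O(n^2p\log n)$ time.
\end{theorem}

\begin{proof}
Name the types so that $n_a\leq n_b=n$, and tabulate $f_1,\ldots,f_p$ by
Lemma~\ref{lemma:table}.

\smallskip\noindent\emph{Testing a deadline $L$.}
For $0\leq x,a\leq n_a$, put $r_v(x)=\max\{y\leq n\mid f_v(x,y)\leq L\}$, where
$\max\emptyset=-\infty$, and compute
\[
 g(v,a)=\max_{0\leq x\leq a}\bigl(g(v-1,a-x)+r_v(x)\bigr),
\]
starting from $g(0,0)=0$ and $g(0,a)=-\infty$ for $a>0$. This takes $O(n^2p)$
time. The value $g(v,a)$ is the largest number of B-jobs that the first $v$
machines can finish by time $L$ together with exactly $a$ A-jobs, if no machine
gets more than $n$ B-jobs. For all $p$ machines,
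\begin{equation}\label{eqn:test}
 (n_a,n_b)\text{ is feasible}\iff g(p,n_a)\geq n_b .
\end{equation}
The forward direction is immediate. The converse is Lemma~\ref{lemma:surplus}.2,
since $n_a\leq n_b$.

\smallskip\noindent\emph{Searching for the optimum.}
For each pair $0\leq x,y\leq n$, put the $\min(p,2n)$ smallest of the values
$f_1(x,y),\ldots,f_p(x,y)$ on a common list. Selecting them with a heap and
sorting the list takes $O(n^2p\log n)$ time in all.

The optimal makespan is on this list. Indeed, take an optimal schedule of least
total load, and in it a busy machine $v$ of largest load, with count $(x,y)$. The
makespan equals $f_v(x,y)$. If this value were not listed, then $2n$ other
machines $w$ would have $f_w(x,y)<f_v(x,y)$. There are at most $2n$ jobs, so one
of these machines is idle. Moving the jobs of $v$ to it would lower the total load
without raising the makespan, a contradiction.

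The list has $O(n^3)$ entries, so binary search finds the optimum with $O(\log n)$
tests of the form~(\ref{eqn:test}).

\smallskip\noindent\emph{Producing the schedule.}
Trace back through $g$, and build each machine's word as in
Lemmas~\ref{lemma:linear} and~\ref{lemma:table}. Then go through the machines in
turn, deleting B's by Lemma~\ref{lemma:delete} until exactly $n_b$ remain. The
process cannot stop earlier, since combs and empty words contain at most
$n_a\leq n_b$ B's in total. There are at most $np$ deletions, each taking $O(n)$
time. \qed
\end{proof}

We now turn to the structural result, which is Theorem~3 of~\cite{CaoJin}.

\begin{definition}
Let $dp(v,a)$ be the set of all $b\geq 0$ such that $(a,b)$ is feasible for the
first $v$ machines and the deadline $L$.
\end{definition}

\begin{theorem}\label{thm:dp}
If all batch costs satisfy~(\ref{eqn:assume}), then for all $v$, $a$ and
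$L\geq 0$, the set $dp(v,a)$ is a (possibly empty) interval of integers.
\end{theorem}

The case $v=1$ is Theorem~1 of~\cite{CaoJin}.

\subsection{Proof of Theorem~\ref{thm:dp}}\label{sect:proof}

\begin{proof}
Suppose that $b,b'\in dp(v,a)$, that $b'\geq b+2$, and that no integer strictly
between them is in $dp(v,a)$. Take schedules $\sigma$ for $(a,b)$ and $\sigma'$
for $(a,b')$, both of makespan at most $L$. By Lemma~\ref{lemma:surplus}.1, every
nonempty word of $\sigma'$ is a comb, and $a>b'$.

Since $b<b'$, some machine has count $(x,y)$ in $\sigma$ and count $(x',y')$ in
$\sigma'$ with $y<y'$. Its word in $\sigma'$ is nonempty, hence a comb. Use
Theorem~\ref{thm:one} to replace one of its two words, keeping the load at most
$L$.
\begin{itemize}
\item If $x\leq x'$, replace its word in $\sigma$ by one with $y+1$ B's and at
least $x$ A's.
\item If $x>x'$, replace its word in $\sigma'$ by one with $y'-1$ B's and at least
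$x'$ A's.
\end{itemize}
Either way we obtain a feasible pair $(a'',b'')$ with $a''\geq a$ and
$b''\in\{b+1,b'-1\}$. As $b''<a\leq a''$, Lemma~\ref{lemma:surplus}.2 shows that
$(a,b'')$ is feasible. But $b<b''<b'$, a contradiction. \qed
\end{proof}

\begin{remark}
Convexity cannot be dropped from Theorem~\ref{thm:dp}. Take one machine with
$c^A(1)=1$, $c^A(m)=5$ for $m\geq 2$, and $c^B(m)=1$ for all $m$, and let $L=5$.
The words AAA and ABABA have load $5$, whereas every word with count $(3,1)$ has
load at least $6$. In contrast, the test~(\ref{eqn:test}) is correct for all
nonnegative nondecreasing costs. The algorithm uses convexity only to tabulate
$f_v$ and to recover the corresponding words quickly.
\end{remark}

\subsection{The linear case}

For nonnegative parameters, the costs $c^A_v(m)=t^A_v+k^A_vm$ and
$c^B_v(m)=t^B_v+k^B_vm$ satisfy~(\ref{eqn:assume}). Theorems~\ref{thm:alg}
and~\ref{thm:dp} therefore apply to them as they stand, and also to instances that
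mix linear and quadratic costs.

\end{document}
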